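\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Bt}{\widetilde{\mathbf{B}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\noise}{\mathbf{e}}
\newcommand{\sol}{\widehat{\x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
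\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal sparse binary matrices for weighted sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every choice of weights we determine, up to constant factors, how many rows and how many nonzero entries a matrix needs for stable recovery of all weighted $s$-sparse signals. The number of rows is the logarithm of the number of weighted $s$-sparse supports. For each larger number of rows we find the optimal sequence of column sparsities and the optimal sensitivity to noise. The upper bounds are attained by binary matrices with weighted $\ell_1$ minimization, while the lower bounds on rows and sparsity hold for all real matrices and all decoders. This gives the reduction in sample complexity that was left open in Bah's analysis of lossless expanders. For example, with weights $i^{\alpha/2}$, $\alpha>0$, it suffices to take $\bigO_\alpha(s^{1/(1+\alpha)})$ rows and $\bigO_\alpha(1)$ ones per column, which removes a logarithm from each of the earlier bounds. We also show that lossless expansion alone does not imply weighted recovery for general weights.
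\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted sparsity, due to Rauhut and Ward \cite{RW}, models signals in which some coordinates are more likely to be active than others. Each index $i\in[N]$ has a weight $\om_i\ge1$, and a set $\cS$ is \emph{weighted $s$-sparse} if $\sum_{i\in\cS}\om_i^2\le s$. We observe $\y=\A\x+\noise$, where $\A\in\RR^{n\times N}$, $\|\noise\|_1\le\eta$, and $\x$ is concentrated on an unknown set of this kind. With $\|\z\|_{\om,1}=\sum_i\om_i|z_i|$, the signal is estimated by a solution $\sol$ of
\begin{equation}\label{eqn:wl1}\tag{WL1}
\min_{\z\in\RR^N}\ \|\z\|_{\om,1}\quad\text{subject to}\quad\|\A\z-\y\|_1\le\eta .
\end{equation}

Weights are used in order to save measurements, and for dense matrices such savings are well documented \cite{KXAH,MS,RW,BW}. Mansour and Saab \cite{MS} treat two-valued weights coming from a support estimate. Bah and Ward \cite{BW} show that $\bigO(s/\gamma)$ Gaussian measurements suffice for a fixed support when $\om_i^2\ge2\gamma\log(i/s)$ and $0<\gamma\le 1$. Their estimate of the Gaussian width applies to general weights, and the rate that we obtain for sparse matrices is essentially implicit there for Gaussian ones.

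Sparse binary matrices are much cheaper to store and to apply. Without weights, Berinde et al.\ \cite{BGIKS} showed that lossless expanders recover $k$-sparse signals with $\bigO(k\log(eN/k))$ rows and $\bigO(\log(eN/k))$ ones per column. This number of rows is optimal \cite{DIPW,FPRU}. For matrices with the restricted isometry property in $\ell_1$, Nachin proved a matching trade-off between rows and column sparsity, see \cite[Theorem 5]{IR}. Expanders adapted to a family of supports were studied in \cite{IR,BBC}, with the unweighted $\ell_1$ error and with decoders other than \eqref{eqn:wl1}.

The closest work is that of Bah \cite{Bah}, who proposed lossless expanders for \eqref{eqn:wl1}. The main theorem there is the error bound
\begin{equation}\label{eqn:bah}
\|\sol-\x\|_{\om,1}\le C_1\sigma_s(\x)_{\om,1}+C_2\sqrt s\,\eta ,
\end{equation}
where $\sigma_s(\x)_{\om,1}$ is the error of best weighted $s$-term approximation and $C_2=\bigO(1/\sqrt d)$ for left degree $d$. The accompanying sampling rate is of order $k\log(N/k)$, where $k$ bounds the cardinality of the supports. As \cite[Remark 3.1]{Bah} points out, this gives no gain over unweighted recovery, although experiments indicate one. Moreover, we shall see that the hypothesis used in \cite{Bah} does not imply \eqref{eqn:bah} for all weights.

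We prove \eqref{eqn:bah} for all weights, with the least possible number of rows and of nonzero entries. Table \ref{tab:compare} compares the results. In it, $\cM_s$ is the family of weighted $s$-sparse sets, and $D_i(n)$ is given by the explicit formula \eqref{eqn:HD}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & {\bf Stated in \cite{Bah}} & {\bf This work}\\
\hline
Rows, general weights & $\bigO(k\log(N/k))$ & $\Theta(\log|\cM_s|)$\\
Ones in column $i$, general weights & $\bigO(\log(N/k))$ & $\Theta(D_i(n))$\\
Noise factor at left degree $d$ & $\bigO(\sqrt{s/d})$ & $\Theta\big(\max_i\om_i/d+\sqrt{s/(nd)}\big)$\\
\hline
Rows, $\om_i=i^{\alpha/2}$ & $\bigO(s^{1/(1+\alpha)}\log s)$ & $\Theta(s^{1/(1+\alpha)})$\\
Ones per column, $\om_i=i^{\alpha/2}$ & $\bigO(\log s)$ & $\Theta(1)$\\
\hline
\end{tabular}
\caption{\small Binary matrices for \eqref{eqn:wl1}, under the normalization \eqref{eqn:standing}. In the last two lines $\alpha>0$ is fixed and $N=\lfloor s^{1/\alpha}\rfloor$.}
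\label{tab:compare}
\end{table}

A natural first attempt is to measure each group of comparable weights with its own expander. This can lose an unbounded factor in the number of rows (Section \ref{sec:disc}). To avoid the loss, many groups of small weights must share the same rows. The resulting graph need not expand on weighted sparse sets, since far more than $n$ edges may leave such a set. Our main tool, Lemma \ref{lem:key}, handles this regime. It uses expansion only for small sets, and obtains cancellation on large sets from differences of pairs of rows.

\paragraph{Contributions:}
\begin{enumerate}
\item A random binary matrix with prescribed column sums that has the weighted robust null space property with $\bigO(\log|\cM_s|)$ rows, and the resulting error bound for \eqref{eqn:wl1}; see Theorems \ref{thm:rnsp} and \ref{thm:error} in Section \ref{sec:guarantees}.
\item Matching lower bounds on the number of rows, the sorted sequence of column sparsities, and the noise factor; see Theorem \ref{thm:lower} and Corollary \ref{cor:optimal} in Section \ref{sec:sample}.
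\item An example showing that lossless expansion is not sufficient for weighted recovery by any decoder; see Proposition \ref{prop:counter}.
\end{enumerate}
Section \ref{sec:disc} evaluates the bounds for the usual families of weights.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& definitions}
Logarithms are natural and $[N]=\{1,\dots,N\}$. The vector $\vv_\cS$ agrees with $\vv$ on $\cS$ and vanishes on the complement $\cS^c$. For any numbers $a_i\ge0$ we put $\|\vv\|_{a,1}=\sum_ia_i|v_i|$. We identify a binary matrix with the bipartite graph whose left nodes are its columns and whose right nodes are its rows. We write $i\sim j$ if column $i$ has a one in row $j$, and $\Gamma(\cS)$ for the set of rows adjacent to $\cS$. A maximum over the empty set is zero.

\begin{definition}[Expander]
Let $k>0$ be real and $0<\eps\le1/2$. A binary matrix with $d$ ones in each column is a \emph{$(k,d,\eps)$-expander} if $|\Gamma(\cS)|\ge(1-\eps)d|\cS|$ whenever $|\cS|\le k$.
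\end{definition}

Such expanders are called \emph{lossless} when $\eps$ is small. Let $\cE(M,b,d)$ be the following distribution on binary $bd\times M$ matrices, familiar from the count-min sketch \cite{CM}. The rows form $d$ layers of $b$ rows each. Every column has a single one in each layer, and the positions of the ones are uniform and independent.

The next two lemmas are standard, see \cite{BGIKS,BMRV} and \cite[Chapter 13]{FR}. The Appendix proves them in the forms stated here.

\begin{lemma}\label{lem:det}
Let $\B$ be a $(k,d,\eps)$-expander and let $\vv$ be any vector.
\begin{itemize}
\item[(a)] If $|\cS|\le k$, then $\sum_j\max_{i\in\cS,\,i\sim j}|v_i|\ge(1-\eps)d\|\vv_\cS\|_1$.
\item[(b)] If $|\cS|\le k/2$ and $\eps\le1/4$, then $\|\vv_\cS\|_1\le4\eps\|\vv\|_1+\frac2d\|\B\vv\|_1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:random}
If $\eps d\ge1$, a matrix drawn from $\cE(M,b,d)$ fails to be a $(k,d,\eps)$-expander with probability at most $2q$, where
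\[
q=\frac{eM}{k}\Big(\frac{ek}{\eps b}\Big)^{\eps d}.
\]
\end{lemma}

\subsection{Weighted sparsity}
Following \cite{RW}, put
\[
\om(\cS)=\sum_{i\in\cS}\om_i^2,\qquad
\cM_s=\{\cS\subseteq[N]:\om(\cS)\le s\},\qquad
\sigma_s(\x)_{\om,1}=\min_{\cS\in\cM_s}\|\x_{\cS^c}\|_{\om,1}.
\]
We assume throughout that
\begin{equation}\label{eqn:standing}
1\le\om_1\le\dots\le\om_N,\qquad \om_N^2\le s\le\om([N]).
\end{equation}
This loses no generality when $\cM_s$ contains a nonempty set. An index with $\om_i^2>s$ lies in no member of $\cM_s$. Such indices can be given zero columns without affecting the null space property below, and our lower bounds apply to the remaining columns. If $s>\om([N])$, lowering $s$ to $\om([N])$ does not change $\cM_s$.

For $i\in[N]$ define
\[
t_i=s/\om_i^2,\qquad k_i=\min\{i,t_i\},\qquad L_i=\log(ei/k_i).
\]
All three numbers are at least $1$, and every subset of $[i]$ with at most $k_i$ elements belongs to $\cM_s$. Our results are expressed in terms of
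\begin{equation}\label{eqn:HD}
H=\max_{i\in[N]}k_iL_i,\qquad
D_j(n)=\max_{j\le i\le N}\ \max\left\{1,\ \frac{L_i}{\log\big(e+n/(k_iL_i)\big)}\right\}.
\end{equation}
Note that $1\le D_N(n)\le\dots\le D_1(n)\le H$. The following lemma, also proved in the Appendix, identifies $H$ as the entropy of the model.

\begin{lemma}\label{lem:entropy}
We have $i\le He^{H/t_i}$ for all $i\in[N]$. Moreover,
\[
\sum_{i=1}^Ne^{-2H/t_i}\le2H\qquad\text{and}\qquad H/5\le\log|\cM_s|\le4H .
\]
\end{lemma}

\section{Theoretical results}\label{sec:results}

We first show that $\bigO(H)$ rows, with $\bigO(D_i(n))$ ones in column $i$, suffice for robust recovery by \eqref{eqn:wl1}. We then show that these bounds cannot be improved, and compute them in examples.

\subsection{Robust weighted sparse recovery guarantees}\label{sec:guarantees}

We use the weighted robust null space property of \cite{Bah}, which adapts those of \cite{RW,FR}. The factor $\sqrt s$ that appears in \cite{Bah} is absorbed here into $\tau$.

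\begin{definition}[$\om$-RNSP]
A matrix $\A$ has the $\om$-RNSP of order $s$ with constants $\rho\in(0,1)$ and $\tau>0$ if
\begin{equation}\label{eqn:rnsp}
\|\vv_\cS\|_{\om,1}\le\rho\|\vv_{\cS^c}\|_{\om,1}+\tau\|\A\vv\|_1
\qquad\text{for all }\vv\in\RR^N,\ \cS\in\cM_s .
\end{equation}
\end{definition}

Theorems 3.1 and 3.2 of \cite{Bah} state that every $(2k,d,\eps)$-expander with $\eps<1/6$ satisfies \eqref{eqn:rnsp} and \eqref{eqn:bah}. In the step from (21) to (22) of that paper, the weight of a node is bounded by the weights of the nodes that collide with it. This is not valid for general weights, and the statements themselves can fail.

\begin{proposition}\label{prop:counter}
For every $\eps\in(0,1/2)$ there is an integer $d$ with the following property. For every $W>d$ and every integer $k\ge s:=2W^2$, there are a $(2k,d,\eps)$-expander $\A$ and weights in $\{1,W\}$ for which \eqref{eqn:wl1} with $\eta=0$ fails to recover some weighted $s$-sparse vector. Furthermore, any map $\Delta$ such that $\|\Delta(\A\x)-\x\|_{\om,1}\le C_1\sigma_s(\x)_{\om,1}$ for all $\x$ has $C_1\ge W/d$.
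\end{proposition}

\begin{proof}
Let $b=\lceil4e^2k/\eps\rceil$. Apply Lemma \ref{lem:random} to $\cE(bd,b,d-1)$ with parameters $(2k,d-1,\eps/2)$. Here $q\le4e^3d\eps^{-1}e^{-\eps(d-1)/2}$. Fix $d\ge1+2/\eps$, depending only on $\eps$, so that this is less than $1/2$. We obtain a $(2k,d-1,\eps/2)$-expander $\B$ with more columns than rows. Take $\z\ne0$ in its kernel. Summing the rows gives $\sum_iz_i=0$, so we may scale $\z$ so that its positive entries sum to $1$ and its negative entries sum to $-1$.

Take $d$ disjoint copies of $\B$ and add right nodes $r_p^+,r_p^-$ for $p\in[d]$. Join the left node $i$ of copy $p$ to $r_p^+$ if $z_i\ge0$, and to $r_p^-$ otherwise. Add a left node $i_+$ joined to all the $r_p^+$, and a left node $i_-$ joined to all the $r_p^-$. Call the result $\A$. In a set of at most $2k$ left nodes, the old nodes have on average at least $(1-\eps/2)(d-1)\ge(1-\eps)d$ distinct old neighbors, and each new node brings $d$ new neighbors. Hence $\A$ is a $(2k,d,\eps)$-expander.

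Give $i_\pm$ weight $W$ and all other nodes weight $1$. Let $\x$ equal $\pm1$ at $i_\pm$ and zero elsewhere. Let $\x'$ equal $\z$ on every copy and zero at $i_\pm$. Then $\x$ is weighted $s$-sparse, $\A\x=\A\x'$, and $\|\x'\|_{\om,1}=2d<2W=\|\x\|_{\om,1}$. So $\x$ does not solve \eqref{eqn:wl1}. Finally, $\Delta(\A\x')=\Delta(\A\x)=\x$, which gives $2W\le\|\x-\x'\|_{\om,1}\le2dC_1$.
\end{proof}

We therefore adapt the graph to the weights. The next theorem is our main result. The choice $d_1=\dots=d_N$ gives a left-regular graph, as in \cite{Bah}.

\begin{theorem}\label{thm:rnsp}
For every $\rho\in(0,1)$ there are $C\ge1$ and $c>0$, depending only on $\rho$, with the following property. Let the weights and $s$ satisfy \eqref{eqn:standing}, and let $n$ and $d_1\ge\dots\ge d_N$ be positive integers with
\begin{equation}\label{eqn:hyp}
n\ge C\max\{H,d_1\},\qquad d_i\ge CD_i(n)\quad\text{for all }i\in[N].
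\end{equation}
Then there is a random matrix $\A\in\{0,1\}^{n\times N}$, with exactly $d_i$ ones in column $i$, that with probability at least $1-e^{-cd_N}\ge1/2$ has the $\om$-RNSP of order $s$ with constants $\rho$ and
\begin{equation}\label{eqn:tau}
\tau=5000\left(\frac{\om_N}{d_N}+\sqrt{\frac{s}{nd_N}}\right).
\end{equation}
\end{theorem}

The proof rests on the next lemma. Throughout, $\beta=10^{-3}$ and $\mu=\beta^2/24$.

\begin{lemma}\label{lem:key}
There is an absolute constant $K$ such that the following holds. Let $b,d\ge K$ and $a_1,\dots,a_M\ge0$ satisfy
\begin{equation}\label{eqn:keyhyp}
M\le be^{\mu d},\qquad \sum_{i=1}^Me^{-a_i^2/4}\le\mu bd .
\end{equation}
Draw $\A$ from $\cE(M,2b,d)$. With probability at least $1-e^{-\mu d/4}$, all $\uu,\vv\in\RR^M$ satisfy
\begin{equation}\label{eqn:key}
\sum_{i=1}^M|u_iv_i|\le880\left(\|\uu\|_\infty+\frac{\|\uu\|_2}{\sqrt b}\right)
\left(\frac{\|\A\vv\|_1}{d}+\frac{\|\vv\|_{a,1}}{\sqrt d}\right).
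\end{equation}
\end{lemma}

Several ingredients of its proof are known. The signed matrix that appears is a CountSketch \cite{CCF}. The blocking in Step 2 follows the treatment of the mixed $\ell_1$, $\ell_2$ norm by Montgomery-Smith \cite{Mont}. The thresholding in Step 3 parallels the Gaussian width computation in \cite{BW}.

We also use the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}, in the following combined form. Let $\mathbf r_j$ be finitely many independent bounded random vectors, let $\xi_j$ be uniform signs independent of each other and of the $\mathbf r_j$, and let $\mathcal V$ be a bounded set. Then for every convex nondecreasing $\psi:\RR_+\to\RR_+$,
\begin{equation}\label{eqn:LT}
\EE\,\psi\Big(\sup_{\vv\in\mathcal V}\Big|\sum_j\big(|\langle\mathbf r_j,\vv\rangle|-\EE|\langle\mathbf r_j,\vv\rangle|\big)\Big|\Big)
\le\EE\,\psi\Big(4\sup_{\vv\in\mathcal V}\Big|\sum_j\xi_j\langle\mathbf r_j,\vv\rangle\Big|\Big).
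\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Group the $2b$ rows of each layer into $b$ pairs. Let $\B$ consist of the sums of the pairs and $\Bt$ of their differences. Then $\B$ has distribution $\cE(M,b,d)$. Given $\B$, the matrix $\Bt$ is obtained by attaching independent uniform signs to the ones of $\B$. By the triangle inequality,
\begin{equation}\label{eqn:pairs}
\|\B\vv\|_1\le\|\A\vv\|_1,\qquad\|\Bt\vv\|_1\le\|\A\vv\|_1 .
\end{equation}

\emph{Step 1: expansion at two scales.} Put $\kappa=be^{-\mu d}$. We require $\B$ to be both a $(b/41,d,1/2)$-expander and a $(2\kappa,d,3/d)$-expander. The two values of $q$ in Lemma \ref{lem:random} are at most
\[
41e^{1+\mu d}\Big(\frac{2e}{41}\Big)^{d/2}\le41e^{1+\mu d-d}
\qquad\text{and}\qquad
\frac e2e^{2\mu d}\Big(\frac{2ed}{3}e^{-\mu d}\Big)^3\le9d^3e^{-\mu d}.
\]
For $K$ large, both properties therefore hold with probability at least $1-e^{-\mu d/2}$. Fix such a $\B$. From now on all probabilities are conditional on $\B$. Lemma \ref{lem:det}(b) gives
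\begin{equation}\label{eqn:spikes}
d\|\vv_\cS\|_1\le12\|\vv\|_1+2\|\B\vv\|_1\qquad\text{whenever }|\cS|\le\kappa .
\end{equation}

\emph{Step 2: a square function.} With adjacency taken in $\B$, define the norm
\[
\Phi(\vv)=\sum_j\Big(\sum_{i\sim j}v_i^2\Big)^{1/2}.
\]
Khintchine's inequality, applied to each row, gives $\EE\|\Bt\vv\|_1\ge\Phi(\vv)/2$. We claim that
\begin{equation}\label{eqn:dual}
\sum_i|u_iv_i|\le\frac{20}{d}\left(\|\uu\|_\infty+\frac{\|\uu\|_2}{\sqrt b}\right)\Phi(\vv)\qquad\text{for all }\uu,\vv .
\end{equation}
Let $p=\lfloor b/41\rfloor\ge b/82$. Order the indices by decreasing $|u_i|$ and cut them into consecutive sets $\cT_0,\cT_1,\dots$ of size $p$, the last possibly smaller. Put $\nu_l=\|\uu_{\cT_l}\|_\infty$. For $l\ge1$ we have $\nu_l^2\le\|\uu_{\cT_{l-1}}\|_2^2/p$, so $\sum_l\nu_l^2\le\|\uu\|_\infty^2+\|\uu\|_2^2/p$. By Lemma \ref{lem:det}(a) and the Cauchy--Schwarz inequality in $l$,
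\[
\sum_i|u_iv_i|\le\sum_l\nu_l\|\vv_{\cT_l}\|_1
\le\frac2d\sum_j\sum_l\nu_l\max_{i\in\cT_l,\,i\sim j}|v_i|
\le\frac2d\Big(\sum_l\nu_l^2\Big)^{1/2}\Phi(\vv).
\]
This proves \eqref{eqn:dual}, since $2\sqrt{82}<20$.

We record two consequences. By \eqref{eqn:keyhyp}, the set $\{i:a_i<1\}$ has at most $e^{1/4}\mu bd\le bd$ elements. Taking for $\uu$ the indicator of this set, and then the all-ones vector, we get
\begin{equation}\label{eqn:l1}
\|\vv\|_1\le\|\vv\|_{a,1}+\frac{40}{\sqrt d}\Phi(\vv),\qquad
d\|\vv\|_1\le40e^{\mu d/2}\Phi(\vv).
\end{equation}

\emph{Step 3: the linear process.} Let $\mathbf r_j$ be the rows of $\Bt$ and put $\bg=d^{-1/2}\sum_j\xi_j\mathbf r_j$. Define a norm $\Psi$ and a random variable $Y$ by
\[
\Psi(\vv)=50\beta\,\Phi(\vv)+2\sqrt d\,\|\vv\|_{a,1}+2\|\B\vv\|_1,\qquad
Y=\sup_{\Psi(\vv)\le1}\sqrt d\,|\langle\bg,\vv\rangle| .
\]
We show that
\begin{equation}\label{eqn:Y}
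Y\le\beta^{-1}e^{\mu d/2}\ \text{ always},\qquad\Prob\{Y>1\}\le3e^{-\mu d}.
\end{equation}
The first bound follows from $|g_i|\le\sqrt d$ and the second inequality in \eqref{eqn:l1}.

For the second bound, note that the $g_i$ are independent, and each is a normalized sum of $d$ independent signs. Thus $\EE e^{\lambda g_i}\le e^{\lambda^2/2}$ for all real $\lambda$. If $G$ is an independent standard Gaussian variable, it follows that
\[
\EE e^{3g_i^2/8}=\EE e^{\sqrt{3/4}\,g_iG}\le\EE e^{3G^2/8}=2 .
\]
Let $U=\sum_ig_i^2\,\mathbf 1\{|g_i|>a_i\}$. Since $e^{g_i^2/8}\le e^{-a_i^2/4}e^{3g_i^2/8}$ when $|g_i|>a_i$, we have
\[
\EE e^{U/8}\le\prod_i\big(1+2e^{-a_i^2/4}\big)\le e^{2\mu bd}.
\]
As $\beta^2/8=3\mu$, Markov's inequality gives $\Prob\{U>\beta^2bd\}\le e^{-\mu bd}$. Next let $\cJ_1=\{i:|g_i|>\beta\sqrt d\}$. Then $\EE|\cJ_1|\le2Me^{-12\mu d}$, so $\Prob\{|\cJ_1|>\kappa\}\le2e^{-10\mu d}$. It remains to check that $Y\le1$ when $U\le\beta^2bd$ and $|\cJ_1|\le\kappa$.

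On $\cJ_1$ we use $|g_i|\le\sqrt d$, then \eqref{eqn:spikes}, then the first inequality in \eqref{eqn:l1}. For $K$ large this gives
\begin{align*}
\sqrt d\sum_{i\in\cJ_1}|g_iv_i|
&\le12\|\vv\|_{a,1}+\frac{480}{\sqrt d}\Phi(\vv)+2\|\B\vv\|_1\\
&\le\sqrt d\,\|\vv\|_{a,1}+10\beta\,\Phi(\vv)+2\|\B\vv\|_1 .
\end{align*}
Let $\cJ_2=\{i:a_i<|g_i|\le\beta\sqrt d\}$. The vector $\uu=\sqrt d\,\bg_{\cJ_2}$ has $\|\uu\|_\infty\le\beta d$ and $\|\uu\|_2\le\sqrt{dU}\le\beta d\sqrt b$. By \eqref{eqn:dual},
\[
\sqrt d\sum_{i\in\cJ_2}|g_iv_i|\le40\beta\,\Phi(\vv).
\]
All other indices have $|g_i|\le a_i$, and together they contribute at most $\sqrt d\,\|\vv\|_{a,1}$. The three bounds add up to $\Psi(\vv)$. This proves \eqref{eqn:Y}.

\emph{Step 4: conclusion.} Let $X=\sup_{\Psi(\vv)\le1}\big|\|\Bt\vv\|_1-\EE\|\Bt\vv\|_1\big|$. The rows of $\Bt$ are independent given $\B$. Apply \eqref{eqn:LT} with $\psi(x)=(x-4)_+$, and then \eqref{eqn:Y}:
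\[
\Prob\{X>5\}\le\EE(X-4)_+\le4\,\EE(Y-1)_+\le12\beta^{-1}e^{-\mu d/2}.
\]
If $X\le5$, then every $\vv$ satisfies
\[
\|\Bt\vv\|_1\ge\tfrac12\Phi(\vv)-5\Psi(\vv)=\tfrac14\Phi(\vv)-10\sqrt d\,\|\vv\|_{a,1}-10\|\B\vv\|_1 .
\]
By \eqref{eqn:pairs} we get $\Phi(\vv)\le44\big(\|\A\vv\|_1+\sqrt d\,\|\vv\|_{a,1}\big)$. Inserting this in \eqref{eqn:dual} gives \eqref{eqn:key}. The total failure probability is at most $(1+12/\beta)e^{-\mu d/2}$, which is at most $e^{-\mu d/4}$ for $K$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rnsp}]
Put $\eps=\rho/16$ and $Q=(400/\eps)^2$. We take $C\ge8/\eps$ sufficiently large in terms of $\rho$. In particular $\eps d_i\ge8$ for all $i$.

\emph{The matrix.} The numbers $R_i=n/(t_id_i)$ are nondecreasing in $i$. Split $[N]$ into the intervals
\[
\cI_0=\{i:R_i\le Q\},\qquad\cI_\ell=\{i:4^{\ell-1}Q<R_i\le4^\ell Q\}\quad(\ell\ge1),
\]
and ignore those that are empty. Let $i_\ell=\max\cI_\ell$ and $b_\ell=\lfloor2^{-\ell-2}n/d_{i_\ell}\rfloor$; we check below that $b_\ell\ge1$. Draw
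\[
\A_0\ \text{ from }\ \cE(|\cI_0|,2b_0,d_{i_0}),\qquad
\A_\ell\ \text{ from }\ \cE(|\cI_\ell|,b_\ell,d_{i_\ell})\quad(\ell\ge1).
\]
Place $\A_\ell$ in the columns $\cI_\ell$, using disjoint sets of rows for different $\ell$. This takes at most $n/2+\sum_{\ell\ge1}2^{-\ell-2}n=3n/4$ rows. Column $i$ now has at most $d_i$ ones, and at least $n/4\ge d_1$ rows are unused. Put the missing ones in these rows in any way, and call the result $\A$.

For $\vv\in\RR^N$ write $\A_\ell\vv$ for $\A_\ell$ applied to the coordinates in $\cI_\ell$. Then $\sum_\ell\|\A_\ell\vv\|_1\le\|\A\vv\|_1$. We will show that, with the stated probability, every block satisfies
\begin{equation}\label{eqn:block}
\|\vv_{\cS\cap\cI_\ell}\|_{\om,1}\le\frac\rho2\|\vv_{\cI_\ell}\|_{\om,1}+\frac\tau2\|\A_\ell\vv\|_1
\qquad\text{for all }\vv\in\RR^N,\ \cS\in\cM_s .
\end{equation}
Summing over $\ell$ and moving $\frac\rho2\|\vv_\cS\|_{\om,1}$ to the left then gives \eqref{eqn:rnsp}.

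\emph{The block $\ell=0$.} Write $M=i_0=|\cI_0|$, $d=d_M$ and $b=b_0$. By \eqref{eqn:hyp} and $R_M\le Q$,
\[
d\ge C,\qquad b\ge\frac{n}{8d}\ge\frac C8,\qquad H\le\frac nC\le\frac{8bd}{C},\qquad t_M\ge\frac{n}{Qd}.
\]
Set $a_i=\sqrt{8H/s}\;\om_i$, so that $a_i^2/4=2H/t_i$. Lemma \ref{lem:entropy} gives
\[
M\le He^{H/t_M}\le\frac{8bd}{C}e^{Qd/C}\le be^{(8+Q)d/C},\qquad
\sum_{i\le M}e^{-a_i^2/4}\le2H\le\frac{16bd}{C}.
\]
Hence Lemma \ref{lem:key} applies to $\A_0$ when $C$ is large, and \eqref{eqn:key} fails with probability at most $e^{-\mu d_N/4}$. Given $\cS\in\cM_s$, let $u_i=\om_i$ on $\cS\cap\cI_0$ and $u_i=0$ elsewhere. Then $\|\uu\|_2\le\sqrt s$, and
\[
\|\uu\|_\infty+\frac{\|\uu\|_2}{\sqrt b}\le\om_M+\sqrt{\frac{8sd}{n}}\le\big(\sqrt Q+\sqrt8\big)\sqrt{\frac{sd}{n}} .
\]
By the first of these bounds, the coefficient of $\|\A_0\vv\|_1$ in \eqref{eqn:key} is at most
\[
880\left(\frac{\om_M}{d}+\sqrt{\frac{8s}{nd}}\right)\le\frac\tau2 .
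\]
By the second, the coefficient of $\|\vv_{\cI_0}\|_{\om,1}$ is at most $880(\sqrt Q+\sqrt8)\sqrt{8H/n}$. This is at most $\rho/2$ for $C$ large. So \eqref{eqn:block} holds for $\ell=0$.

\emph{The blocks $\ell\ge1$.} Write $i=i_\ell$, $t=t_i$, $d=d_i$ and $R=R_i$. Every $j\in\cI_\ell$ has $R_j>R/4$ and $d_j\ge d$, hence $t_j<4t$. Therefore
\begin{equation}\label{eqn:level}
\om_i/2\le\om_j\le\om_i\quad(j\in\cI_\ell),\qquad|\cS\cap\cI_\ell|\le4t\quad(\cS\in\cM_s).
\end{equation}
If $\A_\ell$ is an $(8t,d,\eps)$-expander, then Lemma \ref{lem:det}(b) and \eqref{eqn:level} give
\[
\|\vv_{\cS\cap\cI_\ell}\|_{\om,1}\le8\eps\|\vv_{\cI_\ell}\|_{\om,1}+\frac{2\om_i}{d}\|\A_\ell\vv\|_1 ,
\]
which implies \eqref{eqn:block}.

It remains to bound the probability that $\A_\ell$ is not such an expander. From $R>4^{\ell-1}Q$ we get $2^{-\ell-2}n/d=2^{-\ell-2}Rt\ge t\sqrt{QR}/8\ge1$, and so $b_\ell\ge t\sqrt{QR}/16$. Since $|\cI_\ell|\le i$ and $k_i\le t$, the quantity $q$ of Lemma \ref{lem:random} satisfies
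\[
q\le\frac{ei}{8t}\left(\frac{128e}{\eps\sqrt{QR}}\right)^{\eps d}\le e^{L_i}R^{-\eps d/2}.
\]
We claim that $L_i\le\frac{\eps d}{4}\log R$. Suppose not. Then $L_i>\eps d/4>1$, so $k_i=t$ and
\[
e+\frac{n}{k_iL_i}\le e+\frac{4R}{\eps}\le R^2 .
\]
Now \eqref{eqn:hyp} gives $d\ge CL_i/(2\log R)>C\eps d/8\ge d$, a contradiction. Using the claim, $\eps d_N\ge8$ and $Q\ge e^4$, we obtain
\[
q\le R^{-\eps d/4}\le(4^{\ell-1}Q)^{-\eps d_N/4}\le16^{1-\ell}e^{-\eps d_N}.
\]

Summing over all blocks, the failure probability is at most $e^{-\mu d_N/4}+3e^{-\eps d_N}$. Take $c=\frac12\min\{\mu/4,\eps\}$. Since $d_N\ge C$, the failure probability is at most $e^{-cd_N}\le1/2$ for $C$ large.
\end{proof}

The recovery guarantee now follows by the usual argument \cite{FR,RW,Bah}.

\begin{theorem}\label{thm:error}
Under the hypotheses of Theorem \ref{thm:rnsp}, the following holds with probability at least $1-e^{-cd_N}$. For all $\x\in\RR^N$ and all $\y=\A\x+\noise$ with $\|\noise\|_1\le\eta$, every solution $\sol$ of \eqref{eqn:wl1} satisfies
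\begin{equation}\label{eqn:error}
\|\sol-\x\|_{\om,1}\le\frac{2(1+\rho)}{1-\rho}\,\sigma_s(\x)_{\om,1}+\frac{4\tau}{1-\rho}\,\eta ,
\end{equation}
with $\tau$ as in \eqref{eqn:tau}. In particular \eqref{eqn:bah} holds with $C_2=\bigO_\rho(1/d_N)$.
\end{theorem}

\begin{proof}
Put $\vv=\sol-\x$ and $\sigma=\sigma_s(\x)_{\om,1}$, and let $\cS\in\cM_s$ attain $\sigma$. Both $\x$ and $\sol$ are feasible, so $\|\A\vv\|_1\le2\eta$. From $\|\sol\|_{\om,1}\le\|\x\|_{\om,1}$ and the triangle inequality we get $\|\vv_{\cS^c}\|_{\om,1}\le\|\vv_\cS\|_{\om,1}+2\sigma$. With \eqref{eqn:rnsp} this gives $(1-\rho)\|\vv_{\cS^c}\|_{\om,1}\le2\sigma+2\tau\eta$. By \eqref{eqn:rnsp} again, $\|\vv\|_{\om,1}\le(1+\rho)\|\vv_{\cS^c}\|_{\om,1}+2\tau\eta$, and \eqref{eqn:error} follows. Finally, $\om_N\le\sqrt s$ and $n\ge d_N$ imply $\tau\le10^4\sqrt s/d_N$.
\end{proof}

\subsection{Sample complexity}\label{sec:sample}

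We now show that the requirements involving $H$ and $D_i(n)$ in \eqref{eqn:hyp} are necessary, even for real matrices and arbitrary decoders.

\begin{theorem}\label{thm:lower}
Assume \eqref{eqn:standing} and let $\A\in\RR^{n\times N}$. Suppose that for each $\eta\ge0$ there is a map $\Delta_\eta:\RR^n\to\RR^N$ such that
\begin{equation}\label{eqn:decoder}
\|\Delta_\eta(\A\x+\noise)-\x\|_{\om,1}\le C_1\sigma_s(\x)_{\om,1}+\Lambda\eta
\qquad\text{for all }\x\text{ and all }\|\noise\|_1\le\eta .
\end{equation}
Then the following hold, with $c_1>0$ depending only on $C_1$.
\begin{itemize}
\item[(a)] $n\ge c_1H$.
\item[(b)] For every $j\in[N]$, more than $j/2$ columns of $\A$ have at least $c_1D_j(n)$ nonzero entries. Consequently $\A$ has at least $\frac{c_1}{2}\sum_jD_j(n)$ nonzero entries.
\item[(c)] If the entries of $\A$ lie in $[-1,1]$ and column $i$ has at most $d_i$ nonzero entries, where $d_1\ge\dots\ge d_N$, then $\Lambda\ge\max\big\{\om_N/d_N,\sqrt{s/(2nd_1)}\big\}$.
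\end{itemize}
Parts (a) and (b) use \eqref{eqn:decoder} only for $\eta=0$.
\end{theorem}

We use the unweighted lower bound of Do Ba et al.\ \cite{DIPW} and Foucart et al.\ \cite[Theorem 2.7]{FPRU}.

\begin{lemma}\label{lem:fpru}
Let $1\le k\le M$ be integers and $\B\in\RR^{m\times M}$. Suppose that some map $\Delta$ satisfies $\|\Delta(\B\z)-\z\|_1\le C_1\min_{|\cS|\le k}\|\z_{\cS^c}\|_1$ for all $\z\in\RR^M$. Then $m\ge c'k\log(eM/k)$, where $c'\in(0,1]$ depends only on $C_1$.
\end{lemma}

The cited statement assumes $m,k<M$. In the other cases $m\ge M\ge k\log(eM/k)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $i\in[N]$ and write $k=k_i$, $L=L_i$ and $c_0=c'/2$. Suppose that $\cJ\subseteq[i]$, that $|\cJ|\ge k$, and that the columns indexed by $\cJ$ are supported in a common set of $m$ rows. Restrict $\A$ to these rows and columns, and substitute $z_j=\om_jx_j$. Every subset of $\cJ$ with at most $\lfloor k\rfloor$ elements lies in $\cM_s$. So $\Delta_0$ yields a decoder as in Lemma \ref{lem:fpru}, of order $\lfloor k\rfloor\ge k/2$. Hence
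\begin{equation}\label{eqn:sub}
m\ge c_0k\log(e|\cJ|/k).
\end{equation}

(a) Taking $\cJ=[i]$ and $m=n$ gives $n\ge c_0kL$. Now maximize over $i$.

(b) Let $d$ be the least integer such that at least $i/2$ of the first $i$ columns have at most $d$ nonzero entries. Then more than $i/2$ columns have at least $d$ nonzero entries. All singletons lie in $\cM_s$, so no column is zero, and $d\ge1$. We claim that
\begin{equation}\label{eqn:median}
d\ge\frac{c_1L}{\log(e+n/(kL))}
\end{equation}
for a suitable $c_1\le\min\{c_0/6,1/4\}$. Put $m=\lfloor c_0kL/3\rfloor\le n$. The claim is clear if $L\le4$. It is also clear if $m<2d$, because then $2d\ge m+1>c_0L/3$.

Assume therefore that $L>4$ and $m\ge2d$. A uniformly random set of $m$ rows contains any given set of at most $d$ rows with probability at least
\[
\prod_{l=0}^{d-1}\frac{m-l}{n-l}\ge\Big(\frac{m}{2n}\Big)^d .
\]
So some set of $m$ rows supports a set $\cJ\subseteq[i]$ of at least $\frac i2(m/2n)^d$ columns. If $d\log(2n/m)\le L/4$, then
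\[
\log(e|\cJ|/k)\ge L-\log2-L/4\ge L/2>1 .
\]
In that case $|\cJ|\ge k$, and \eqref{eqn:sub} gives $m\ge c_0kL/2$, contrary to the choice of $m$. Hence $d>L/(4\log(2n/m))$. Since $m\ge c_0kL/6$,
\[
\log(2n/m)\le\big(1+\log(12/c_0)\big)\log\big(e+n/(kL)\big),
\]
and \eqref{eqn:median} follows.

Given $j$, apply this to the index $i\ge j$ that attains $D_j(n)$. We find that more than $j/2$ columns have at least $c_1D_j(n)$ nonzero entries. Thus the $\lceil j/2\rceil$-th largest column sparsity is at least $c_1D_j(n)$. Summing over $j$ counts each column at most twice.

(c) Let $\x$ be supported on a member of $\cM_s$, and take $\eta=\|\A\x\|_1$. The observation $\y=0$ is consistent with both $\x$ and $-\x$. So \eqref{eqn:decoder} and the triangle inequality give
\begin{equation}\label{eqn:noise}
\|\x\|_{\om,1}\le\Lambda\|\A\x\|_1 .
\end{equation}
The $N$-th unit vector shows that $\Lambda\ge\om_N/d_N$.

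Next choose $\cS$ with $s/2\le\om(\cS)\le s$. If $\om_N^2\ge s/2$, take $\cS=\{N\}$. Otherwise add indices one at a time until $\om(\cS)$ first reaches $s/2$, which is possible by \eqref{eqn:standing}. Let $x_i=\pm\om_i$ on $\cS$, with independent uniform signs, and $x_i=0$ elsewhere. Then $\|\x\|_{\om,1}=\om(\cS)$ and $\EE\|\A\x\|_2^2\le d_1\om(\cS)$. For some choice of signs, therefore, $\|\A\x\|_1\le\sqrt{nd_1\om(\cS)}$. Now \eqref{eqn:noise} gives $\Lambda\ge\sqrt{s/(2nd_1)}$.
\end{proof}

\begin{corollary}\label{cor:optimal}
Assume \eqref{eqn:standing} and fix $C_1>2$. The following hold with implied constants that depend only on $C_1$.
\begin{itemize}
\item[(a)] The least number of rows of a real matrix satisfying \eqref{eqn:decoder} for some $\Lambda$ is $\Theta(H)=\Theta(\log|\cM_s|)$.
\item[(b)] Let $n$ be at least a sufficiently large constant times $H$. Among such matrices with $n$ rows, the least maximal column sparsity is $\Theta(D_1(n))$, and the least number of nonzero entries is $\Theta(\sum_iD_i(n))$. One binary matrix, with $\Theta(D_i(n))$ ones in column $i$ and decoded by \eqref{eqn:wl1}, attains both.
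\item[(c)] For the matrix in (b), and for every left-regular matrix given by Theorem \ref{thm:rnsp}, the noise factor in \eqref{eqn:error} has the optimal order among matrices with entries in $[-1,1]$ and the same dimensions and column sparsities.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $\rho$ with $2(1+\rho)/(1-\rho)=C_1$. Let $n\ge2C^2H$ and $d_i=\lceil CD_i(n)\rceil$. Then $d_1\le2CH$, so \eqref{eqn:hyp} holds. Parts (a) and (b) follow from Theorems \ref{thm:error} and \ref{thm:lower} and Lemma \ref{lem:entropy}.

For left-regular matrices, (c) is immediate from Theorem \ref{thm:lower}(c). For the matrix in (b), note that \eqref{eqn:standing} gives $t_N\le N$, so $k_N=t_N$. Hence $t_Nd_N\le2Ck_NL_N\le n$, which means that $\sqrt{s/(nd_N)}\le\om_N/d_N$. Thus $\tau\le10^4\om_N/d_N$, and Theorem \ref{thm:lower}(c) applies again.
\end{proof}

\begin{remark}\label{rem:compare}
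Let $k$ be the largest cardinality of a member of $\cM_s$. Since $\lfloor k_i\rfloor\le k$, we always have $H\le2k\log(eN/k)$. On the other hand, a $(2k,d,\eps)$-expander with fixed $\eps<1/6$ allows stable unweighted recovery of order $k$ \cite[Chapter 13]{FR}. By Lemma \ref{lem:fpru} it has $\Omega(k\log(eN/k))$ rows. So the gain sought in \cite[Remark 3.1]{Bah} cannot be obtained within that class of graphs.
\end{remark}

\subsection{Discussion on the choice of weights}\label{sec:disc}

We evaluate $H$ and $D_i(n)$ for the weights considered in \cite{Bah,BW}, with $\rho$ fixed.

\begin{itemize}
\item {\bf Uniform weights.} If $\om_i=1$ and $s=k$, then
\[
H=k\log(eN/k),\qquad D_i(n)=\max\left\{1,\frac{\log(eN/k)}{\log(e+n/H)}\right\}.
\]
For $n=\Theta(H)$ these are the parameters of \cite{BGIKS}. The dependence on $n$ agrees with Nachin's trade-off, which Theorem \ref{thm:lower} obtains without an isometry assumption.

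\item {\bf Polynomially growing weights.} Let $\om_i=i^{\alpha/2}$ with $\alpha>0$, and put $h=s^{1/(1+\alpha)}$ and $\theta=1+1/\alpha$. By \eqref{eqn:standing}, $h\le N$. For $i\le h$ we have $k_i=i$ and $L_i=1$. For $i=he^{y/\alpha}$ with $y\ge0$ we have $k_i=he^{-y}$ and $L_i=1+\theta y\le\theta(1+y)$. Hence
\[
\lfloor h\rfloor\le H\le\theta h .
\]
If $n\ge\theta h$, then $n/(k_iL_i)\ge e^y/(1+y)$. Also $\log(e+e^y/(1+y))\ge(1+y)/4$: for $y\le3$ the left side is at least $1$, and for $y\ge3$ it is at least $y-\log(1+y)\ge(1+y)/4$. Therefore $D_1(n)\le4\theta$.

So $\bigO(\theta s^{1/(1+\alpha)})$ rows and $\bigO(\theta)$ ones per column suffice. For fixed $\alpha$, the number of rows is proportional to the size of the largest support, and the matrix can be applied in $\bigO(N)$ operations. When $N=\lfloor s^{1/\alpha}\rfloor$, both bounds in \cite{Bah} are larger by a factor of order $\log s$. The general bound for model-based expanders \cite[Theorem 9]{IR} has more rows by a factor of order $\log s/\log\log s$.

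\item {\bf Logarithmically growing weights.} Suppose that $\om_i^2\ge2\gamma\log(i/s)$ with $0<\gamma\le1$. Since $k_i\le t_i\le s$,
\[
k_iL_i=k_i\log(es/k_i)+k_i\log(i/s)\le s+\frac{s}{2\gamma}.
\]
So $n=\bigO(s/\gamma)$ rows suffice, independently of $N$. This is the Gaussian rate of \cite{BW}, now attained uniformly over supports by binary matrices with $\bigO(\log(eN))$ ones per column.

Take in particular $\om_i^2=\max\{1,\log(i/s)\}$, with $s$ an integer and $s\le N\le se^s$. Then $s\le H\le2s$. The expanders of Remark \ref{rem:compare} need $\Omega(s\log(eN/s))$ rows, which can be of order $s^2$. This example also shows why Lemma \ref{lem:key} is needed. By Lemma \ref{lem:fpru}, each full dyadic range of weights requires $\Omega(s)$ rows if it is measured separately. For large $N/s$ the number of these ranges is of order $\log\log(N/s)$.

\item {\bf Sparse recovery with prior support estimates.} Let $\widetilde\cS$ be an estimate of size $p$ that misses at most $r$ indices of the support, where $1\le r\le\min\{p,N-p\}$. Use weight $1$ on $\widetilde\cS$ and weight $\sqrt{p/r}$ elsewhere, and let $s=2p$. Every such support lies in $\cM_s$. Since $t_i=2r$ outside $\widetilde\cS$,
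\[
H=\max\big\{p,\ 2r\log(eN/2r)\big\}.
\]
So binary matrices with $\bigO(\log(eN/r))$ ones per column attain $n=\bigO(p+r\log(eN/r))$. Rates of this form were obtained for Gaussian matrices in \cite{MS}.
\end{itemize}

\section{Conclusion}\label{sec:concl}
For every weight vector, sparse binary matrices and weighted $\ell_1$ minimization achieve stable weighted sparse recovery with the optimal order of measurements, namely $\log|\cM_s|$. They do so with the optimal order of nonzero entries and of noise sensitivity. The results concern orders of magnitude: the constants are large, and we make no claim that their dependence on $\rho$ is optimal. The matrices are random and depend on the weights and on $s$.

\section{Appendix}

We prove the three lemmas of Section \ref{sec:prelim}.

\begin{proof}[Proof of Lemma \ref{lem:det}]
(a) For $\lambda\ge0$ let $\cS(\lambda)=\{i\in\cS:|v_i|>\lambda\}$. Then
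\[
\sum_j\max_{i\in\cS,\,i\sim j}|v_i|=\int_0^\infty|\Gamma(\cS(\lambda))|\,\mathrm d\lambda
\ge(1-\eps)d\int_0^\infty|\cS(\lambda)|\,\mathrm d\lambda=(1-\eps)d\|\vv_\cS\|_1 .
\]

(b) Let $p=|\cS|\ge1$. Order the indices by decreasing $|v_i|$ and cut them into sets $\cS_0,\cS_1,\dots$ of size $p$, the last possibly smaller. It suffices to treat $\cS=\cS_0$. For $l\ge1$ let $E_l$ be the number of edges from $\cS_l$ to $\Gamma(\cS_0)$. Then $|\Gamma(\cS_0\cup\cS_l)|\le d|\cS_0\cup\cS_l|-E_l$, so expansion gives $E_l\le2\eps dp$. Each $j\in\Gamma(\cS_0)$ satisfies
\[
|(\B\vv)_j|\ge2\max_{i\in\cS_0,\,i\sim j}|v_i|-\sum_{i\sim j}|v_i| .
\]
Sum over these $j$, and use (a) and $\|\vv_{\cS_l}\|_\infty\le\|\vv_{\cS_{l-1}}\|_1/p$:
\[
\|\B\vv\|_1\ge(1-2\eps)d\|\vv_{\cS_0}\|_1-\sum_{l\ge1}E_l\|\vv_{\cS_l}\|_\infty
\ge\frac d2\|\vv_{\cS_0}\|_1-2\eps d\|\vv\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:random}]
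We may assume $q\le1/2$. Fix a set $\cS$ of size $t$ with $1\le t\le k$, and reveal its $dt$ edges one at a time. Given the past, each edge lands in a previously visited row with probability at most $t/b$. Let $X=dt-|\Gamma(\cS)|$ count these edges. For $\lambda\ge1$ we have $\EE\lambda^X\le e^{\lambda dt^2/b}$. The choice $\lambda=\eps b/t$ gives
\[
\Prob\{X\ge\eps dt\}\le\Big(\frac{et}{\eps b}\Big)^{\eps dt},
\]
and this bound is trivial if $\eps b/t<1$. There are at most $(eM/t)^t$ sets of size $t$. Since $\eps d\ge1$, the function $(eM/t)(et/(\eps b))^{\eps d}$ is nondecreasing in $t$, and so is at most $q$. The failure probability is thus at most $\sum_{t\ge1}q^t\le2q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
If $i>H$, then $k_i\le k_iL_i\le H<i$. So $k_i=t_i$ and
\[
H/t_i\ge L_i\ge\log(ei/H).
\]
This gives $i\le He^{H/t_i}$, which is trivial for $i\le H$. It also gives
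\[
\sum_ie^{-2H/t_i}\le H+\sum_{i>H}\Big(\frac{H}{ei}\Big)^2\le H+\frac{1+H}{e^2}\le2H .
\]
Consequently
\[
|\cM_s|\le\sum_{\cS\subseteq[N]}e^{2H(1-\om(\cS)/s)}=e^{2H}\prod_i\big(1+e^{-2H/t_i}\big)\le e^{4H}.
\]
For the lower bound, fix $i$ and let $k=\lfloor k_i\rfloor\ge k_i/2$. All subsets of $[i]$ with at most $k$ elements lie in $\cM_s$, so $|\cM_s|\ge\max\{2^k,(i/k)^k\}$. Therefore
\[
k_iL_i\le2k\log(ei/k)\le2\Big(1+\frac1{\log2}\Big)\log|\cM_s|\le5\log|\cM_s| .\qedhere
\]
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{Bah} B.~Bah. Sparse matrices for weighted sparse recovery. arXiv:1604.01067, 2016.

\bibitem{BBC} B.~Bah, L.~Baldassarre, and V.~Cevher. Model-based sketching and recovery with expanders. In {\em Proc.\ SODA}, 2014.

\bibitem{BW} B.~Bah and R.~Ward. The sample complexity of weighted sparse approximation. {\em IEEE Trans.\ Signal Process.}, 64(12), 2016. arXiv:1507.06736.

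\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In {\em Proc.\ 46th Allerton Conference}, pages 798--805, 2008.

\bibitem{BMRV} H.~Buhrman, P.~B. Miltersen, J.~Radhakrishnan, and S.~Venkatesh. Are bitvectors optimal? {\em SIAM J.\ Comput.}, 31(6):1723--1744, 2002.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In {\em Proc.\ ICALP}, 2002.

\bibitem{CM} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. {\em J.\ Algorithms}, 55(1):58--75, 2005.

\bibitem{DIPW} K.~Do Ba, P.~Indyk, E.~Price, and D.~P. Woodruff. Lower bounds for sparse recovery. In {\em Proc.\ SODA}, pages 1190--1197, 2010.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. {\em J.\ Complexity}, 26(6):629--640, 2010. arXiv:1002.0672.

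\bibitem{FR} S.~Foucart and H.~Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{IR} P.~Indyk and I.~Razenshteyn. On model-based RIP-1 matrices. In {\em Proc.\ ICALP}, 2013. Numbering as in arXiv:1304.3604.

\bibitem{KXAH} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr, and B.~Hassibi. Weighted $\ell_1$ minimization for sparse recovery with prior information. In {\em Proc.\ ISIT}, pages 483--487, 2009.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{MS} H.~Mansour and R.~Saab. Recovery analysis for weighted $\ell_1$-minimization using a null space property. arXiv:1412.1565, 2014.

\bibitem{Mont} S.~J. Montgomery-Smith. The distribution of Rademacher sums. {\em Proc.\ Amer.\ Math.\ Soc.}, 109(2):517--522, 1990.

\bibitem{RW} H.~Rauhut and R.~Ward. Interpolation via weighted $\ell_1$ minimization. {\em Appl.\ Comput.\ Harmon.\ Anal.}, 40(2):321--351, 2016.

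\end{thebibliography}

\end{document}
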